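# A SHORT PROOF OF THE ASYMPTOTIC REPRESENTATIONS FOR LEAST EMPIRICAL RISK PROCEDURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q_n(\alpha)=n^{-1}\sum_{i=1}^n f(\alpha,Z_i)$, where the $Z_i$ are *iid* and $f$ is convex in $\alpha\in\mathbb R^d$. Suppose that the subgradients of $f$ are square integrable and that the risk has a positive definite quadratic expansion at its minimum. We give a short proof of Niemiro's theorem that $Q_n$ is asymptotically quadratic, and its subgradient asymptotically linear, uniformly on $n^{-1/2}$-neighborhoods of that minimum. One averaged inequality replaces both the convexity lemma and the theorem on convergence of subgradients. The consequences for estimators and for tests of linear hypotheses are proved in full.

## 0. Introduction

Least squares, least absolute deviations and many other procedures minimize a convex empirical risk. Their common asymptotic theory was developed by Haberman (1989) and Niemiro (1992), and extended to tests of linear hypotheses by Niemiro (1993). The last paper rests on its Theorem 1, a uniform approximation of the empirical risk and of its subgradient. We give a simpler proof of that theorem, with no additional assumptions. We also derive Theorems 2–5 of that paper, keeping their numbers.

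The established argument has three stages. First, a variance calculation gives the approximation at each fixed point. Second, the *convexity lemma* makes it uniform. This lemma is proved either from Theorem 10.8 of Rockafellar (1970) by extracting diagonal subsequences (Andersen and Gill, 1982), or by separate upper and lower bounds based on a finite grid (Pollard, 1991). Third, one passes to subgradients, for which Niemiro (1993) extends Rockafellar's Theorem 25.7 and uses subsequences. The shortest treatment of the estimators that we know, by Hjort and Pollard (1993), quotes the convexity lemma. Brunel (2025), who allows general convex constraints, obtains it by the diagonal argument and also gives an $L^p$ version.

We keep the first stage and replace the other two by one observation. If $g$ is a subgradient of a convex function $\varphi$ at $x$, then
$$y^Tg\le \varphi(x+2y)-\varphi(x+y).$$
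The value $\varphi(x)$, whose uniform control is the purpose of the convexity lemma, does not appear on the right. Averaging over $y$ bounds the error in the subgradient, at all points of a ball at once, in terms of a single *integral* of the error in the function. By Fubini's theorem, pointwise estimates suffice for that integral. The subgradient approximation thus comes first, and the other follows by integration. No grids, subsequences or convergence theorems for convex functions are needed.

The resulting inequality, Lemma 1, is not new in substance. Up to constants, it is a form of the interior gradient estimate in Evans and Gariepy (2015, Theorem 6.7), which serves a similar purpose in their proof of Aleksandrov's theorem. What we contribute is its use in this problem, together with the short derivation just described. The variance calculation follows Niemiro (1992), and the localization of minimizers is a subgradient version of Lemma 2 of Hjort and Pollard (1993). All these steps are proved below. The whole proof of Theorem 1 is in the Appendix.

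## 1. Definitions and assumptions

Let $Z,Z_1,Z_2,\dots$ be *iid* elements of a measurable space $\mathbf Z$, and let $f:\mathbb R^d\times\mathbf Z\to\mathbb R$ be measurable in its second argument. The risk and the empirical risk are
$$Q(\alpha)=\mathbb Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i).$$
Throughout the paper we assume the following.

- (A) For every $z$, the function $f(\cdot,z)$ is convex.
- (B) For some $\alpha_*$ and some symmetric positive definite $D$,
$$Q(\alpha_*+h)=Q(\alpha_*)+\tfrac12h^TDh+o(|h|^2)\quad\text{as }h\to0.$$
- (C) For every $\alpha$, we have $\mathbb E|\partial f(\alpha,Z)|^2<\infty$.

Here $|\cdot|$ is the euclidean norm, and $\partial f$ is any fixed choice of subgradient, measurable in $z$. Thus, for all $\alpha,\beta,z$,
$$f(\beta,z)-f(\alpha,z)\ge(\beta-\alpha)^T\partial f(\alpha,z).\tag{1}$$
Niemiro (1993) assumes that $Q$ is twice differentiable at its minimizer $\alpha_*$, with $D=\nabla^2Q(\alpha_*)$ positive definite. This implies (B). By (1) and (C), the increments of $f(\cdot,Z)$ are integrable, so $Q$ can always be made finite by subtracting $f(0,z)$ from the loss.

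We write $\alpha_n$ for any measurable choice of a minimizer of $Q_n$, defined arbitrarily if there is none. We will see that a minimizer exists with probability tending to one. If a supremum below is not measurable, probabilities and expectations involving it are understood as outer ones. Our bounds for these suprema are measurable.

We take two elementary facts about convexity for granted. A finite convex function on $\mathbb R^d$ is continuous, and the increments of a convex function on $\mathbb R$ are integrals of any choice of its subgradient.

## 2. Asymptotic representations

Put
$$\partial Q_n(\alpha)=\frac1n\sum_{i=1}^n\partial f(\alpha,Z_i),\qquad\gamma_n=\partial Q_n(\alpha_*),\qquad V=\mathbb E\,\partial f(\alpha_*,Z)\partial f(\alpha_*,Z)^T.$$
The mean $m=\mathbb E\,\partial f(\alpha_*,Z)$ is zero, because (1) and (B) give $h^Tm\le Q(\alpha_*+h)-Q(\alpha_*)=O(|h|^2)$ as $h\to0$. By the central limit theorem,
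$$\xi_n:=n^{1/2}\gamma_n\to_d\mathrm N(0,V).\tag{2}$$

**THEOREM 1.** *Under (A–C), for every $M>0$,*

$$\text{(a)}\quad\sup_{|h|\le Mn^{-1/2}}\bigl|Q_n(\alpha_*+h)-Q_n(\alpha_*)-h^T\gamma_n-\tfrac12h^TDh\bigr|=o_p(n^{-1}),$$

$$\text{(b)}\quad\sup_{|h|\le Mn^{-1/2}}\bigl|\partial Q_n(\alpha_*+h)-\gamma_n-Dh\bigr|=o_p(n^{-1/2}).$$

*Moreover, the expectations of these suprema are $o(n^{-1})$ and $o(n^{-1/2})$, respectively.*

See the Appendix for the proof. Both there and here we use the variable $t=n^{1/2}h$, and set
$$q_n(t)=n\bigl(Q_n(\alpha_*+n^{-1/2}t)-Q_n(\alpha_*)\bigr)-t^T\xi_n,\qquad q(t)=\tfrac12t^TDt.\tag{3}$$
The function $q_n$ is convex, with subgradient
$$\partial q_n(t)=n^{1/2}\partial Q_n(\alpha_*+n^{-1/2}t)-\xi_n.$$
The theorem says that
$$\sup_{|t|\le M}|q_n(t)-q(t)|\qquad\text{and}\qquad\Delta_n(M):=\sup_{|t|\le M}|\partial q_n(t)-Dt|$$
tend to zero in mean. In particular, both approximations may be evaluated at random points that are bounded in probability.

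The next proposition treats free and constrained minimization together.

**PROPOSITION 1.** *Let $S$ be a linear subspace of $\mathbb R^d$. Let $\nu_n=O_p(1)$ be random vectors in $S$ such that $\xi_n+D\nu_n$ is orthogonal to $S$. For every $\varepsilon>0$, with probability tending to one, $Q_n$ attains its minimum over $\alpha_*+S$, and every minimizer $\alpha$ satisfies $|n^{1/2}(\alpha-\alpha_*)-\nu_n|\le\varepsilon$.*

*Proof.* By (3), we are minimizing $\psi_n(t)=t^T\xi_n+q_n(t)$ over $S$. Let $\kappa>0$ be the least eigenvalue of $D$, and suppose that
$$|\nu_n|+\varepsilon\le M,\qquad\Delta_n(M)<\kappa\varepsilon.\tag{4}$$
For $u\in S$ with $|u|=\varepsilon$ and for $s>1$,
$$\begin{aligned}\psi_n(\nu_n+su)-\psi_n(\nu_n+u)&\ge(s-1)\,u^T\bigl(\xi_n+\partial q_n(\nu_n+u)\bigr)\\&\ge(s-1)\bigl(u^TDu-\varepsilon\Delta_n(M)\bigr)>0.\end{aligned}$$
So each point of $S$ outside the compact ball $\{t\in S:|t-\nu_n|\le\varepsilon\}$ is strictly worse than some point of that ball. Hence the minimum is attained, and only in the ball. By Theorem 1(b), the probability of (4) is as close to one as we wish if first $M$ and then $n$ is taken large. ∎

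**THEOREM 2.** $\alpha_n=\alpha_*-D^{-1}\gamma_n+o_p(n^{-1/2})$. *Consequently,*
$$n^{1/2}(\alpha_n-\alpha_*)\to_d\mathrm N(0,D^{-1}VD^{-1}).$$

*Proof.* Apply Proposition 1 with $S=\mathbb R^d$ and $\nu_n=-D^{-1}\xi_n$, and use (2). ∎

## 3. Linear hypotheses

Let $H$ be a $p\times d$ matrix of rank $p$, and let $c\in\mathbb R^p$. Consider the hypothesis

(H) $\quad H\alpha_*=c$.

Let $\dot\alpha_n$ minimize $Q_n$ over $\{\alpha:H\alpha=c\}$, with the same conventions as for $\alpha_n$. The symmetric matrix
$$B=D^{-1}H^T(HD^{-1}H^T)^{-1}HD^{-1}$$
satisfies $HB=HD^{-1}$, and therefore $BDB=B$.

**THEOREM 3.** *Under (H),* $\dot\alpha_n=\alpha_*+(B-D^{-1})\gamma_n+o_p(n^{-1/2})$.

*Proof.* Take $S=\ker H$ and $\nu_n=(B-D^{-1})\xi_n$. Then $H\nu_n=0$. Also, $\xi_n+D\nu_n=DB\xi_n$ lies in the range of $H^T$, which is orthogonal to $S$. Proposition 1 applies. ∎

For the rest of this section suppose, as Niemiro does, that $V$ is nonsingular. Put
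$$\Sigma=HD^{-1}VD^{-1}H^T,\qquad A=D^{-1}H^T\Sigma^{-1}HD^{-1},\qquad\eta_n=HD^{-1}\xi_n.$$
By (2) we have $\eta_n\to_d\mathrm N(0,\Sigma)$, so that
$$n\gamma_n^TA\gamma_n=\eta_n^T\Sigma^{-1}\eta_n\to_d\chi^2(p).\tag{5}$$

**THEOREM 4.** *If (H) holds and $V$ is nonsingular, then*

(a) $\ \partial Q_n(\dot\alpha_n)^TA\,\partial Q_n(\dot\alpha_n)=\gamma_n^TA\gamma_n+o_p(n^{-1})$,

(b) $\ (\alpha_n-\dot\alpha_n)^TDAD(\alpha_n-\dot\alpha_n)=\gamma_n^TA\gamma_n+o_p(n^{-1})$,

(c) $\ 2\bigl(Q_n(\dot\alpha_n)-Q_n(\alpha_n)\bigr)=\gamma_n^TB\gamma_n+o_p(n^{-1})$.

*Proof.* Let $t_n=n^{1/2}(\alpha_n-\alpha_*)$ and $\dot t_n=n^{1/2}(\dot\alpha_n-\alpha_*)$. By Theorems 2 and 3, both are $O_p(1)$, and
$$Ht_n=-\eta_n+o_p(1),\qquad H\dot t_n=o_p(1).\tag{6}$$

After multiplication by $n$, the left sides of (a) and (b) have the form
$$v^TAv=(HD^{-1}v)^T\Sigma^{-1}(HD^{-1}v).$$
In (a), Theorem 1(b) gives $v=n^{1/2}\partial Q_n(\dot\alpha_n)=\xi_n+D\dot t_n+o_p(1)$. In (b), $v=D(\dot t_n-t_n)$. In both cases (6) yields $HD^{-1}v=\eta_n+o_p(1)$, and the equality in (5) gives the claim.

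For (c), complete the square:
$$t^T\xi_n+q(t)=q(t+D^{-1}\xi_n)-q(D^{-1}\xi_n).$$
By Theorems 1(a), 2 and 3,
$$\begin{aligned}n\bigl(Q_n(\dot\alpha_n)-Q_n(\alpha_n)\bigr)&=q(\dot t_n+D^{-1}\xi_n)-q(t_n+D^{-1}\xi_n)+o_p(1)\\&=q(B\xi_n)+o_p(1)=\tfrac12\xi_n^TB\xi_n+o_p(1).\qquad∎\end{aligned}$$

Given estimators $\widehat D$ and $\widehat V$, form $\widehat\Sigma$ and $\widehat A$ by substituting them for $D$ and $V$. The statistics of Lagrange multiplier, Wald and likelihood ratio type are
$$\begin{aligned}R_n&=n\,\partial Q_n(\dot\alpha_n)^T\widehat A\,\partial Q_n(\dot\alpha_n),\\W_n&=n(H\alpha_n-c)^T\widehat\Sigma^{-1}(H\alpha_n-c),\\\Lambda_n&=n\bigl(Q_n(\dot\alpha_n)-Q_n(\alpha_n)\bigr).\end{aligned}$$

**THEOREM 5.** *Let (H) hold and let $V$ be nonsingular. If $\widehat D\to_pD$ and $\widehat V\to_pV$, then*

(a) $\ R_n\to_d\chi^2(p)$,

(b) $\ W_n\to_d\chi^2(p)$.

*If $\lambda V=D$ for a scalar $\lambda$, and $\widehat\lambda\to_p\lambda$, then*

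(c) $\ 2\widehat\lambda\Lambda_n\to_d\chi^2(p)$.

*Proof.* The vectors $n^{1/2}\partial Q_n(\dot\alpha_n)$ and $n^{1/2}(H\alpha_n-c)=Ht_n$ are $O_p(1)$, and so is $\Lambda_n$. Replacing $\widehat A,\widehat\Sigma,\widehat\lambda$ by their limits therefore changes each statistic by $o_p(1)$. Each then differs by $o_p(1)$ from the quantity in (5). For (a) this is Theorem 4(a), and for (b) it follows from (6). For (c) it follows from Theorem 4(c), since $\lambda V=D$ gives $A=\lambda B$. ∎

## 4. Example

Let $d=1$, $f(\alpha,z)=|\alpha-z|-|z|$ and $\partial f(\alpha,z)=2\cdot\mathbf 1\{z\le\alpha\}-1$. Suppose the distribution function $F$ of $Z$ satisfies $F(\alpha_*)=1/2$ and $F'(\alpha_*)>0$. Then
$$Q(\alpha_*+h)-Q(\alpha_*)=\int_0^h\bigl(2F(\alpha_*+s)-1\bigr)\,ds,$$
so (A–C) hold with $D=2F'(\alpha_*)$ and $V=1$. Atoms of $F$ may accumulate at $\alpha_*$, since (B) does not require $Q$ to be differentiable in a neighborhood of that point. With $F_n$ the empirical distribution function, Theorem 2 becomes the representation of the sample median due to Ghosh (1971):
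$$\alpha_n=\alpha_*+\frac{1/2-F_n(\alpha_*)}{F'(\alpha_*)}+o_p(n^{-1/2}).$$
For the hypothesis $\alpha_*=c$, taking $\widehat V=1$ gives the sign test statistic $R_n=n(2F_n(c)-1)^2$.

## Appendix

Recall that $q(t)=\frac12t^TDt$. Let $L$ be the largest eigenvalue of $D$, and let $\omega$ be the volume of the unit ball in $\mathbb R^d$.

**LEMMA 1.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, and put*
$$I(\varphi)=\frac1\omega\int_{|t|\le M+4}|\varphi(t)-q(t)|\,dt.$$
*If $|x|\le M$, $g$ is a subgradient of $\varphi$ at $x$, and $0<\delta\le1$, then*
$$|g-Dx|\le6L\delta+2\delta^{-d-1}I(\varphi).$$

*Proof.* For every $y$, convexity gives
$$y^Tg\le\varphi(x+y)-\varphi(x)\le\varphi(x+2y)-\varphi(x+y).$$
Put $e=|\varphi-q|$. Since $q(x+2y)-q(x+y)=y^TDx+\frac32y^TDy$, we obtain
$$y^T(g-Dx)\le\tfrac32L|y|^2+e(x+y)+e(x+2y).$$
Choose a unit vector $u$ with $u^T(g-Dx)=|g-Dx|$, and average over $y$ in the ball with center $\delta u$ and radius $\delta$. The left side becomes $\delta|g-Dx|$. The first term on the right is at most $6L\delta^2$, because $|y|\le2\delta$. The points $x+y$ and $x+2y$ range uniformly over balls of radii $\delta$ and $2\delta$ inside $\{|t|\le M+4\}$. So each of the other two terms has average at most $\delta^{-d}I(\varphi)$. Divide by $\delta$. ∎

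*Proof of Theorem 1.* Translate so that $\alpha_*=0$, and let
$$r(t,z)=f(t,z)-f(0,z)-t^T\partial f(0,z).$$
Then $q_n(t)=\sum_{i=1}^nr(n^{-1/2}t,Z_i)$. By (1),
$$0\le r(t,z)\le t^T\bigl(\partial f(t,z)-\partial f(0,z)\bigr),$$
so $q_n\ge0$ and, by (C), $\mathbb E\,r(t,Z)^2<\infty$. By (B) and $\mathbb E\xi_n=0$,
$$\mathbb Eq_n(t)=n\bigl(Q(n^{-1/2}t)-Q(0)\bigr)\to q(t)\quad\text{uniformly on bounded sets.}\tag{7}$$

Fix $t$ and put $Y_n=n^{1/2}r(n^{-1/2}t,Z)\ge0$. Since $r(\cdot,Z)$ is convex and vanishes at $0$, the sequence $Y_n$ is nonincreasing. Its limit is zero almost surely, because $\mathbb EY_n=n^{-1/2}\mathbb Eq_n(t)\to0$. As $\mathbb EY_1^2<\infty$, independence and dominated convergence give
$$\operatorname{Var}q_n(t)=\operatorname{Var}Y_n\le\mathbb EY_n^2\to0.$$
Together with (7), this shows that $\mathbb E|q_n(t)-q(t)|\to0$ for each $t$.

By (7) again, for all large $n$ and all $|t|\le M+4$,
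$$\mathbb E|q_n(t)-q(t)|\le\mathbb Eq_n(t)+q(t)\le2q(t)+1.$$
The function $q_n$ is continuous in $t$, hence jointly measurable in $t$ and the sample. Fubini's theorem and bounded convergence now yield $\mathbb EI(q_n)\to0$. By Lemma 1,
$$\Delta_n(M)\le6L\delta+2\delta^{-d-1}I(q_n)\qquad(0<\delta\le1).$$
Take expectations, let $n\to\infty$, and then let $\delta\to0$. We get $\mathbb E\Delta_n(M)\to0$, which proves (b).

Finally, $q_n(0)=0$, so for $|t|\le M$,
$$|q_n(t)-q(t)|=\Bigl|\int_0^1t^T\bigl(\partial q_n(st)-sDt\bigr)\,ds\Bigr|\le M\Delta_n(M).$$
This proves (a), also in mean. ∎
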